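\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\M{\mathcal{M}}
\def\Col{\operatorname{Col}}
\def\Prob{\operatorname{Prob}}

\title{A Short Proof of Fast Global Convergence for Riemannian Gradient Descent with Random Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Hou, Li and Zhang. It states that, under assumptions on the trajectory, randomly initialized Riemannian gradient descent recovers a rank-$r$ positive semidefinite $n\times n$ matrix to accuracy $\epsilon$ in $\mathcal{O}(\log n+\log\frac1\epsilon)$ iterations with high probability, and converges to a spurious critical point with probability zero. The proof combines two one-step inequalities by the inequality of arithmetic and geometric means. It needs no description of the spurious critical points, no division of the trajectory into stages, and no approximation by the gradient flow. We use only one of the three original assumptions, and the ground truth may have repeated eigenvalues.
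\end{abstract}

\section{Introduction}\label{sec:intro}

Riemannian gradient descent is a standard method for recovering a low-rank matrix from linear measurements \cite{Van,WCCL}. Its recovery guarantees usually require a spectral initialization, although a random one often works in practice. To explain this, Hou, Li and Zhang \cite{HLZ} studied the population problem
\begin{equation}\label{eq:problem}
\min_{Z\in\M_r}\ \frac12\|Z-X\|_F^2 ,
\end{equation}
where $\M_r$ is the manifold of real or complex positive semidefinite $n\times n$ matrices of rank $r$, and $X\in\M_r$ is the ground truth. The problem is delicate because $\M_r$ is not closed. The iterates can lose rank in the limit and converge to a \emph{spurious critical point}, that is, a matrix obtained by deleting some terms from an eigenvalue decomposition of $X$. The main theorem of \cite{HLZ}, Theorem 2.1 there, says that this does not obstruct fast convergence. We give a new proof of it.

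\medskip
\noindent\textbf{Theorem} \textit{(Informal version of Theorem \ref{thm:main}). Under Assumption 3 of \cite{HLZ}, randomly initialized Riemannian gradient descent for \eqref{eq:problem} with a small constant stepsize converges to $X$ almost surely. With probability at least $1-\frac{1}{\mathrm{poly}(n)}$, it is $\epsilon$-accurate after $\mathcal{O}(\log n+\log\frac1\epsilon)$ iterations.}

\subsection{Comparison and challenges}

\noindent\textbf{The original proof.} The only earlier proof that we know is that of Hou, Li and Zhang. It classifies the spurious critical points, describes the regions around them where the gradient is small, and applies a {\L}ojasiewicz convergence theorem outside those regions. It then derives differential equations for the eigenvalues and eigenvectors along the gradient flow, follows the trajectory through three stages, and pulls the trapped sets back to the initial distribution. Three assumptions are made. The first says that the iteration is well approximated by the flow. The second keeps the eigenvalues of the iterates separated. The third bounds the overlaps between the eigenvectors of the iterates and those of $X$. We keep only part of the third assumption, and our proof uses no result of \cite{HLZ}.

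\medskip
\noindent\textbf{Other global results.} General theorems on avoiding strict saddles \cite{Lee} give no rate, and escape can take exponential time \cite{Du}. They also do not apply directly to the spurious critical points, which lie outside $\M_r$. In \cite{HLZ2}, almost sure escape from those of rank $r-1$ is shown for the gradient flow and for varying stepsizes. Rates from a random start are known for other iterations, for example gradient descent for phase retrieval \cite{CCFM}, and a recent method that updates the column space independently of the eigenvalues \cite{WZLH}. In the iteration studied here, the column space and the eigenvalues are coupled.

\subsection{Insights and discussions}

\noindent\textbf{The two effects of a small eigenvalue.} A small eigenvalue of the iterate can slow the descent. It also speeds up the rotation of the column space towards an eigenvector of $X$. Both observations come from \cite{HLZ}; see Lemma 3.18 and the proof of Theorem 3.3 there.

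\medskip
\noindent\textbf{Averaging instead of escaping.} Our simplification has two sources. First, we measure the rotation by projecting the eigenvectors of $X$ onto the whole column space, so individual eigenvectors of the iterates never have to be followed. Second, we do not ask when or where the smallest eigenvalue is small. We only bound its geometric mean over time, which is enough for a linear rate.

\subsection{Organization of this paper}

Section \ref{sec:main} fixes the setting and states the results, and Section \ref{sec:proof} proves them. Section \ref{sec:conclusion} discusses the remaining assumption. Appendix \ref{sec:aux} records the textbook facts that we use.

\section{Main results}\label{sec:main}

\subsection{Preliminaries}

\noindent\textbf{Notations.} Let $n\ge2$. We write $(\cdot)^H$ for the adjoint, $\Col(\cdot)$ for the column space, and $\|\cdot\|$ for the Euclidean or operator norm. The ground truth and a point $Z\in\M_r$ have eigenvalue decompositions
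\[
X=\sum_{j=1}^r d_ju_ju_j^H,\qquad Z=\sum_{i=1}^r\sigma_iv_iv_i^H ,
\]
where $d_1\ge\dots\ge d_r>0$ and the $\sigma_i>0$ may be in any order. Put $\kappa=d_1/d_r$ and $\sigma_{\min}=\min_i\sigma_i$. Let $P$ be the orthogonal projector onto $\Col(Z)$, and let $Q=I-P$. The iterate after $Z$ is $Z_+$, with projector $P_+$. We follow two numbers in $[0,1]$:
\[
s(Z)=\min\Big\{1,\frac{\sigma_{\min}}{d_1}\Big\},\qquad \omega(Z)=\prod_{j=1}^r\|Pu_j\| .
\]

\medskip
\noindent\textbf{The optimization technique.} The projection onto the tangent space at $Z$ is $P_{T_Z}(Y)=Y-QYQ$. One step of Riemannian gradient descent, called the PGD in \cite{HLZ}, is
\begin{equation}\label{eq:pgd}
Z_+=\mathcal R(W),\qquad W=Z-\alpha P_{T_Z}(Z-X)=(1-\alpha)Z+\alpha(X-QXQ).
\end{equation}
Here $0<\alpha<1$, and $\mathcal R(W)$ is the point of $\M_r$ nearest to $W$ in the Frobenius norm. We have
\begin{equation}\label{eq:blocks}
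PWP=(1-\alpha)Z+\alpha PXP,\qquad QW=\alpha QXP,\qquad QWQ=0 .
\end{equation}
The quadratic form of $W$ is thus positive definite on $\Col(Z)$ and zero on its orthogonal complement, so $W$ has exactly $r$ positive eigenvalues. The positive part of $W$ therefore lies in $\M_r$, and it equals $Z_+$ by Lemma \ref{lem:standard}(1). In particular,
\begin{equation}\label{eq:invariant}
Ww=Z_+w\qquad\text{for all }w\in\Col(Z_+).
\end{equation}
A rank-$r$ truncated SVD of $W$ gives the same $Z_+$ whenever it is positive semidefinite, as the iterates in \cite{HLZ} are taken to be.

\medskip
\noindent\textbf{Random initialization.} As in \cite[Definition 3.14]{HLZ}, let $Z_0=V\Sigma V^H$. The matrix $V$ is uniform on the real or complex Stiefel manifold of orthonormal $r$-frames. The matrix $\Sigma$ is diagonal, with independent entries uniform on $[C_1,C_2]$, where $0\le C_1<C_2$. Almost surely, $Z_0\in\M_r$.

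\medskip
\noindent\textbf{Assumption A.} For given constants $L,C_u\ge1$, every iterate $Z$ has an eigenvalue decomposition such that, for all $i$ and $j$,
\[
|v_i^Hu_j|\le L\,|v_j^Hu_j|\qquad\text{and}\qquad v_i^HXv_i\le C_u\sigma_i .
\]

\begin{remark}
In the notation of \cite{HLZ}, $v_i^Hu_j=R(i,j)$ and $v_i^HXv_i=(RDR^H)(i,i)$. Hence Assumption A is Assumption 3 of that paper without the requirement $|R(i,j)|\le L|R(i,i)|$. Taking $L,C_u\ge1$ loses no generality.
\end{remark}

\subsection{Statement of main results}

\begin{theorem}\label{thm:main}
Fix $\tau>0$ and a stepsize $0<\alpha\le 1/(8r\kappa C_u)$. Let $\{Z_k\}$ be generated by \eqref{eq:pgd} from the random initialization.
\begin{enumerate}[label=\arabic*)]
\item There are $\mathcal T=\mathcal O(\log n)$ and a set of initial points of probability at least $1-n^{-\tau}$ such that every trajectory which starts in this set and obeys Assumption A satisfies
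\[
\|Z_k-X\|_F^2\le e^{-\alpha k/4}\qquad\text{for all }k\ge\mathcal T .
\]
For $0<\epsilon<1$, it satisfies $\|Z_k-X\|_F\le\epsilon\|X\|_F$ after $\mathcal O(\log n+\log\frac1\epsilon)$ iterations.
\item The trajectories that obey Assumption A and do not converge to $X$ have probability $0$. This includes those that obey it and converge to a spurious critical point.
\end{enumerate}
The implied constants depend only on $r,d_1,d_r,L,C_2,\alpha$ and $\tau$.
\end{theorem}

These are the two conclusions of \cite[Theorem 2.1]{HLZ}, with the explicit rate $c=\alpha/4$. Assumptions 1 and 2 of that paper are not needed, nor is the hypothesis that the $d_j$ are distinct. We derive both conclusions from a deterministic estimate.

\begin{theorem}\label{thm:det}
Let $0<\alpha\le 1/(8r\kappa C_u)$ and $\gamma=\alpha/(4^rr\kappa L^2)$. For every $Z_0\in\M_r$ whose trajectory obeys Assumption A, and every $k\ge1$,
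\begin{equation}\label{eq:det}
\|Z_k-X\|_F^2\le\exp\Big(-\frac{\alpha\gamma^2}{2}\,\omega(Z_0)^{2/k}\,k\Big)\,\|Z_0-X\|_F^2 .
\end{equation}
\end{theorem}

\subsection{Sketch of proof}

One step multiplies the squared error by at most $1-\alpha s^2/2$, and it multiplies $\omega$ by at least $\gamma/s$. Since $\omega$ cannot exceed $1$, the geometric mean of $s$ over $k$ steps is at least $\gamma\,\omega(Z_0)^{1/k}$. This gives \eqref{eq:det}. A random start has $\omega(Z_0)\ge1/\mathrm{poly}(n)$ with high probability, so $\omega(Z_0)^{1/k}$ is of order one as soon as $k$ is of order $\log n$.

\section{Global analysis and proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Key intermediate steps}

We state the two one-step inequalities and deduce the theorems from them. The inequalities are proved in Sections \ref{sec:descent} and \ref{sec:overlap}.

\begin{lemma}[Descent]\label{lem:descent}
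For every $Z\in\M_r$ and $0<\alpha<1$,
\begin{equation}\label{eq:descent}
\|Z_+-X\|_F^2\le\Big(1-\frac{\alpha s^2}{2}\Big)\|Z-X\|_F^2
\end{equation}
holds with $s=s(Z)$. If $\|Z-X\|_F\le d_r/2$, it holds with $s=1$.
\end{lemma}

\begin{lemma}[Overlap]\label{lem:overlap}
Let $0<\alpha\le1/(8r\kappa C_u)$, and let $Z$ and $Z_+$ satisfy the inequalities of Assumption A. Then, for every $j$,
\[
\|P_+u_j\|\ge\frac14\Big(1+\frac{\alpha d_j}{rL^2\sigma_j}\Big)\|Pu_j\| .
\]
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:det}}]
Multiply the inequalities of Lemma \ref{lem:overlap} over $j$, and keep the second term in the bracket only for an index with $\sigma_j=\sigma_{\min}$. Since $\alpha/(r\kappa L^2)\le1$, we get
\[
\omega(Z_+)\ge4^{-r}\Big(1+\frac{\alpha}{r\kappa L^2}\cdot\frac{d_1}{\sigma_{\min}}\Big)\omega(Z)\ge\frac{\gamma}{s(Z)}\,\omega(Z).
\]
As $\omega(Z_k)\le1$, iteration gives $\prod_{i<k}s(Z_i)\ge\gamma^k\omega(Z_0)$. By the inequality of arithmetic and geometric means,
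\[
\sum_{i<k}s(Z_i)^2\ge k\,\gamma^2\,\omega(Z_0)^{2/k}.
\]
Now \eqref{eq:det} follows from Lemma \ref{lem:descent} and $1-x\le e^{-x}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
The first column $g$ of $V$ is a uniform unit vector, and $\omega(Z_0)\ge\prod_j|g^Hu_j|$. Lemma \ref{lem:smallball} and a union bound give
\[
\Prob\big(\omega(Z_0)\le t^r\big)\le rt\sqrt{2n}\qquad\text{for all }t>0 .
\]
Letting $t\to0$ shows that $\omega(Z_0)>0$ almost surely. In that case $\omega(Z_0)^{2/k}\to1$, so \eqref{eq:det} gives $Z_k\to X$. This proves 2).

For 1), take $t=n^{-\tau}/(r\sqrt{2n})$, so that $\omega(Z_0)>t^r$ with probability at least $1-n^{-\tau}$. We always have $\|Z_0-X\|_F\le B:=\sqrt r\,(C_2+d_1)$. Let
\[
K=\Big\lceil\max\Big\{r\log_2\frac1t,\ \frac{16}{\alpha\gamma^2}\log\frac{2B}{d_r}\Big\}\Big\rceil=\mathcal O(\log n).
\]
If $\omega(Z_0)>t^r$, then $\omega(Z_0)^{2/K}\ge\frac14$, and \eqref{eq:det} yields $\|Z_K-X\|_F\le d_r/2$. From then on, Lemma \ref{lem:descent} applies with $s=1$, so
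\[
\|Z_k-X\|_F^2\le d_r^2\,e^{-\alpha(k-K)/2}\qquad\text{for all }k\ge K .
\]
The right side is at most $e^{-\alpha k/4}$ for $k\ge\mathcal T:=2K+\frac8\alpha\log(1+d_r)$. It is at most $\epsilon^2\|X\|_F^2$ for $k\ge K+\frac4\alpha\log\frac1\epsilon$.
\end{proof}

\subsection{Descent guarantee for one step}\label{sec:descent}

We bound the gradient from below by the error, in the manner of Polyak \cite{Pol}. A bound of this type is obtained in \cite[Lemma 3.18]{HLZ} from a constrained minimization. Here it follows from the Eckart--Young theorem.

\begin{proof}[\textbf{Proof of Lemma \ref{lem:descent}}]
Let $N=QXQ\succeq0$ and $G=P_{T_Z}(Z-X)=Z+N-X$. Then $G$ is orthogonal to $N$, and
\[
Z-X=G-N,\qquad W-X=(1-\alpha)G-N .
\]
Since $X\succeq0$, Lemma \ref{lem:standard}(1) gives
\begin{equation}\label{eq:decrease}
\|Z_+-X\|_F^2\le\|W-X\|_F^2\le\|Z-X\|_F^2-\alpha\|G\|_F^2 .
\end{equation}
Let $s\in(0,1]$ be any number with $s\|N\|\le\sigma_{\min}$. The column spaces of $Z$ and $N$ are orthogonal. So the nonzero eigenvalues of $Z+sN$, in descending order, are those of $Z$ followed by those of $sN$. As $X$ has rank $r$, parts (2) and (3) of Lemma \ref{lem:standard} give
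\[
\|G\|_F^2=\|(Z+N)-X\|_F^2\ge\sum_{i>r}\lambda_i(Z+N)^2\ge\sum_{i>r}\lambda_i(Z+sN)^2=s^2\|N\|_F^2 .
\]
Hence $\|Z-X\|_F^2=\|G\|_F^2+\|N\|_F^2\le2s^{-2}\|G\|_F^2$, and \eqref{eq:decrease} implies \eqref{eq:descent}.

The choice $s=s(Z)$ is allowed because $\|N\|\le d_1$. If $\|Z-X\|_F\le d_r/2$, then $\|N\|\le d_r/2$, and $\sigma_{\min}\ge d_r/2$ by Lemma \ref{lem:standard}(3). So $s=1$ is allowed in that case.
\end{proof}

\subsection{Rotation of the column space}\label{sec:overlap}

In this subsection we work under the hypotheses of Lemma \ref{lem:overlap}. Put $M=rC_u$, so that $\alpha\le\alpha M\le\alpha\kappa M\le\frac18$. For $p=\sum_ic_iv_i$, Assumption A gives $\|X^{1/2}p\|\le\sum_i|c_i|\sqrt{C_u\sigma_i}$. The Cauchy--Schwarz inequality, and the same argument for $Z_+$, then give
\begin{equation}\label{eq:dom}
p^HXp\le M\,p^HZp\quad\text{for }p\in\Col(Z),\qquad w^HXw\le M\,w^HZ_+w\quad\text{for }w\in\Col(Z_+).
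\end{equation}

The next lemma compares consecutive iterates. Its first part says that the column space turns by at most $\pi/4$. This is familiar from the $\tan2\theta$ theorem of Davis and Kahan \cite{DK}, and we include a direct proof.

\begin{lemma}\label{lem:compare}
\leavevmode
\begin{enumerate}[label=\arabic*)]
\item $P$ maps $\Col(Z_+)$ onto $\Col(Z)$, and $\|P_+y\|^2\ge\frac12\|y\|^2$ for all $y\in\Col(Z)$.
\item If $w\in\Col(Z_+)$ and $p=Pw$, then $\frac12\,p^HZp\le w^HZ_+w\le2\,p^HZp$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) Let $w\in\Col(Z_+)$ be an eigenvector of $P_+PP_+$, so that $P_+Pw=\lambda w$. By \eqref{eq:invariant}, $w^HWPw=w^HZ_+Pw=\lambda\,w^HZ_+w$. Since $QWQ=0$, we have $PWP=WP+PW-W$, and therefore
\[
0\le w^HPWPw=(2\lambda-1)\,w^HZ_+w .
\]
Thus all $r$ eigenvalues of $P_+PP_+$ on $\Col(Z_+)$ are at least $\frac12$. The matrix $PP_+P$ has the same spectrum as $P_+PP_+$, so $PP_+P\succeq\frac12P$. Both claims follow.

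2) Put $a=w^HZ_+w$, $b=p^HZp$ and $q=w-p$. By \eqref{eq:pgd} and \eqref{eq:invariant},
\[
a=(1-\alpha)b+\alpha\,(w^HXw-q^HXq).
\]
Moreover, $0\le q^HXq\le2w^HXw+2p^HXp$. With \eqref{eq:dom} and $\alpha\le\alpha M\le\frac18$, this gives
\[
\tfrac58b-\tfrac18a\le a\le b+\tfrac18a ,
\]
which implies $\frac12b\le a\le2b$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:overlap}}]
Let $y=Pu_j$. We may assume $y\ne0$. Let $w\in\Col(Z_+)$ solve $Z_+w=P_+y$, and put
\[
p=Pw,\qquad a=w^HZ_+w=y^Hw=u_j^Hp .
\]
By \eqref{eq:invariant} and \eqref{eq:blocks}, $QP_+y=QWw=\alpha QXp$. Multiply this on the left by $u_j^H$. Since $Qu_j=u_j-y$ and $Xu_j=d_ju_j$, we obtain the identity
\begin{equation}\label{eq:identity}
u_j^HP_+y=\|P_+y\|^2+\alpha d_ja-\alpha\,y^HXp .
\end{equation}
By \eqref{eq:dom} and Lemma \ref{lem:compare}(2), $p^HXp\le2Ma$. Hence
\[
|y^HXp|\le\sqrt{d_1}\,\|y\|\sqrt{2Ma}\le\tfrac12d_ja+\kappa M\|y\|^2 .
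\]
Insert this and Lemma \ref{lem:compare}(1) into \eqref{eq:identity}. As $\alpha\kappa M\le\frac18$, we get
\begin{equation}\label{eq:growth}
\|P_+u_j\|\,\|y\|\ge\tfrac14\|y\|^2+\tfrac12\alpha d_ja .
\end{equation}

It remains to bound $a$ from below. By Lemma \ref{lem:compare}, there is $z\in\Col(Z_+)$ with $Pz=v_j$, and it satisfies $z^HZ_+z\le2\sigma_j$. We have $v_j^Hu_j=z^Hy=z^HZ_+w$, so $|v_j^Hu_j|^2\le2\sigma_ja$ by the Cauchy--Schwarz inequality. Assumption A now gives
\[
\|y\|^2=\sum_{i=1}^r|v_i^Hu_j|^2\le rL^2|v_j^Hu_j|^2\le2rL^2\sigma_j\,a .
\]
Substituting this lower bound on $a$ into \eqref{eq:growth} and dividing by $\|y\|$ proves the lemma.
\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}

We have derived the global convergence theorem of \cite{HLZ} from two inequalities for one step of the discrete iteration. The logarithmic iteration count and the almost sure convergence both come from the estimate \eqref{eq:det}.

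Like the original, our theorem is conditional on a property of the trajectory. That property is supported in \cite{HLZ} by experiments with $n\le1024$, and it is proved neither there nor here. One should in fact expect $C_u$ to grow slowly with $n$. For $r=1$ and $d_1=1$, the quantities $h=\sigma_1$ and $\rho=|v_1^Hu_1|^2$ obey $\dot h=\rho-h$ and $\dot\rho=2\rho(1-\rho)/h$ along the gradient flow \cite[Theorem 2.2]{HLZ}. Hence
\[
\frac{d}{d\rho}\,\frac{1}{h\sqrt{1-\rho}}=\frac{1}{2\rho(1-\rho)^{3/2}}\ge\frac1{2\rho}.
\]
If $\rho$ starts at order $1/n$, the ratio $\rho/h$ is therefore at least of order $\log n$ when $\rho=\frac12$. The constants in Theorem \ref{thm:det} are explicit, so it still applies when $L$ and $C_u$ depend on $n$, with a correspondingly smaller stepsize. Almost sure convergence of \eqref{eq:pgd} without any assumption on the trajectory, conjectured in \cite{HLZ2}, is not settled by our argument.

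\appendix
\section{Auxiliary lemmas}\label{sec:aux}

\begin{lemma}[Standard matrix facts, \cite{EY,Hig,HJ}]\label{lem:standard}
Let $A$ and $Y$ be Hermitian, and let $\lambda_i(\cdot)$ denote the $i$-th largest eigenvalue.
\begin{enumerate}[label=\arabic*)]
\item \emph{(Projection onto the semidefinite cone)} The positive part $A'$ of $A$, obtained by replacing its negative eigenvalues with $0$, is the unique positive semidefinite matrix nearest to $A$ in the Frobenius norm. If $Y\succeq0$, then $\|A'-Y\|_F\le\|A-Y\|_F$.
\item \emph{(Eckart--Young)} If $A\succeq0$ and $\operatorname{rank}Y\le r$, then $\|A-Y\|_F^2\ge\sum_{i>r}\lambda_i(A)^2$.
\item \emph{(Weyl)} We have $|\lambda_i(A)-\lambda_i(Y)|\le\|A-Y\|$. If $A\succeq Y$, then $\lambda_i(A)\ge\lambda_i(Y)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Small-ball bound]\label{lem:smallball}
Let $g$ be uniform on the unit sphere of $\R^n$ or $\C^n$, where $n\ge2$, and let $u\in\C^n$ be a unit vector. Then $\Prob(|g^Hu|\le t)\le t\sqrt{2n}$ for all $t>0$.
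\end{lemma}

\begin{proof}
A coordinate $\xi$ of a uniform unit vector in $\R^m$ satisfies $\Prob(|\xi|\le t)\le t\sqrt m$. Indeed, for $m=2$ and $t\le1$ this probability is $\frac2\pi\arcsin t\le t$. For $m\ge3$, the density of $\xi$ is at most $\Gamma(\frac m2)/\big(\sqrt\pi\,\Gamma(\frac{m-1}2)\big)\le\sqrt{m/(2\pi)}$. If $g$ is complex, apply the bound to $\operatorname{Re}(g^Hu)$ with $m=2n$. If $g$ is real, apply it with $m=n$ in the direction of the longer of $\operatorname{Re}u$ and $\operatorname{Im}u$, whose norm is at least $1/\sqrt2$.
\end{proof}

\end{document}
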